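# Regret as Conductance: A Sharp Lower Bound on Explanation Error in Factorization Bandits with Spherical Latent Vectors

Claude

*Autonomous unpublished manuscript*

*Keywords*: Explainable recommendation systems; Factorization bandit; Lower bound; Effective resistance

## Abstract

The explainable recommender O³ERS compensates for sparse and delayed tags by explaining with latent vectors learned from clicks. We bound how far any algorithm can take this transfer. We use the O³ERS reward model with Gaussian noise, $d$ shared and $d$ personal coordinates, latent vectors uniform on the unit sphere, and arrivals and candidate sets fixed in advance.

Regard users and items as an electrical network in which tags are links to the ground. The conductance of a user–item pair is twice the expected reward lost on it relative to a perfect match. For large candidate sets, this loss is essentially regret. We prove that every adaptive policy has explanation error at least $(1-o(1))\Gamma_d\mathcal R$ on a large target group whose effective resistance $\mathcal R$ to the ground is small, where $\Gamma_d=d\,(d+(d-1)/\sqrt2)^2$.

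On every network of large cohorts with long sessions, sparse known isotropic tags and a warm start, the bound is attained up to an absolute factor and two explicit additive terms. Without tags, $\Gamma_d$ is the exact constant in the limit of small regret rate, large cohorts, long sessions and negligible cold-start error.

## 1. Introduction

A tag-based explainable recommendation system (ERS) shows an item together with a cloud of tags saying why the user may like it. Liang et al. [1] introduced O³ERS, an online ERS in which clicks and tags depend on shared latent vectors. Tags are scarce and late, whereas clicks are plentiful and immediate, so O³ERS uses clicks to support its explanations. That paper analyzes recommendation regret, and its evidence for the transfer to explanations is experimental.

Consider a new movie that nobody has tagged. Clicks measure inner products, so they locate the movie relative to its viewers. They do not say how the movie and its viewers are oriented relative to the tags. That orientation must be handed over from tagged movies, through viewers who have seen both. However, when an item is aligned with its viewer, a small rotation of either changes the mean click only to second order. The best recommendations therefore say the least about orientation. This raises two problems.

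**Problem 1:** How accurate can explanations be, given the tags received and the regret paid?

**Problem 2:** Can a policy attain that accuracy within its regret budget?

Our contributions, all for the spherical model of Section 3.1, are as follows.

1. We prove a non-asymptotic lower bound for every fixed schedule and every adaptive policy, in terms of an effective resistance (Theorem 1).
2. On networks of large cohorts with long sessions, sparse tags and a warm start, we match the bound, including its order $d^3$, up to a path-length term and a cold-start term (Theorem 2).
3. On such networks without tags, we show that $\Gamma_d$ is asymptotically exact. This requires a small regret rate, sufficiently long sessions and negligible cold-start error (Theorem 3).
4. We derive a trade-off between explanation error and cumulative regret, and a limit on tolerable tag delay and sparsity when lifetimes are bounded (Corollaries 1 and 2).

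Section 2 reviews earlier work. Section 3 gives the model, the policy and the theorems. Section 4 applies them, and Section 5 concludes. The main proofs are in the appendices.

## 2. Related Work

### 2.1. Online Learning Recommendation Systems

Factorization bandits [2] and low-rank bandits [3] learn user and item vectors in order to minimize regret. Regret is unchanged by a common rotation of these vectors, so it does not control their meaning in terms of tags.

Rusmevichientong and Tsitsiklis [4] showed that, on a sphere, exploration orthogonal to the best action costs regret. Later work turns this into trade-offs between regret and inference in linear bandits [5, 6]. We use the same geometric fact. In those linear models the action vectors are known, so no orientation has to travel through unknown users and items.

### 2.2. Estimation from Relative Measurements

Effective resistance governs linear estimation from noisy differences [7]. Boumal et al. [8] proved Laplacian Cramér–Rao bounds for synchronization of rotations. These concern unbiased estimators, small errors and a fixed measurement graph. Abbe et al. [9] proved impossibility for $SO(2)$ on the planar grid, and recovery on higher-dimensional grids by averaging products along random paths. Hu et al. [10] compose linear maps between successive versions of an embedding and discuss how their errors accumulate.

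Our lower bound combines the slowly varying rotation of Mermin and Wagner [11] with the integration by parts behind the van Trees inequality [12]. Our estimators borrow path averaging from [9] and current weighting from [7].

What is new is a resistance law whose conductances are the policy's own lost reward. It covers biased estimators, adaptive designs and errors of any size, and its optimal constant is identified in every dimension.

## 3. Methodology

### 3.1. Notations and Problem Settings

**Rewards.** Let $k=2d$. Each user and item $i$ has a vector $x_i\in\mathbb R^k$, drawn independently and uniformly from the unit sphere. The matrix $\Pi$ keeps the first $d$ coordinates. In the notation of [1], $x_u=(\boldsymbol m_u,\boldsymbol g_u)$ and $x_a=(\boldsymbol n_a,\boldsymbol h_a)$, so $\Pi x_i$ is the shared vector.

The users $u_t$ and candidate sets $\mathcal A_t$, for $t\le T$, are fixed in advance. The policy chooses $a_t\in\mathcal A_t$ and sees the click $y_t$. The round may also produce a tag $s_t=(s_t^u,s_t^a)$ with feedback $z_t$:

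$$y_t=\langle x_{u_t},x_{a_t}\rangle+\eta_t,\qquad z_t=\langle \Pi x_{u_t},s_t^u\rangle+\langle \Pi x_{a_t},s_t^a\rangle+\eta'_t. \tag{1}$$

The noises are independent standard Gaussians. The tag is uniform in a known dictionary of unit vectors with $\mathbb E\,ss^\top=I_k/k$. Whether and when a tag is delivered is independent across rounds and independent of everything else. Let $p_t$ be the probability that round $t$ yields a tag delivered by time $T$. As a warm start, the vectors of a fixed set of *anchors* are revealed at the outset.

**Explanation error.** After round $T$, the policy estimates the shared vectors of a fixed set $\mathcal S$ of non-anchors. Its error is

$$\mathcal E=\frac{2}{|\mathcal S|}\sum_{i\in\mathcal S}\mathbb E\|\hat m_i-\Pi x_i\|^2 .$$

The estimate zero has error $1$. For a pair $(u,a)$, the mean squared error of the tag weights in the cloud is $(\|\hat m_u-\Pi x_u\|^2+\|\hat m_a-\Pi x_a\|^2)/k$. Thus $\mathcal E$ is the normalized contribution of $\mathcal S$ to the error of the cloud.

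**Regret.** The *shortfall* of round $t$ is $\Delta_t=1-\langle x_{u_t},x_{a_t}\rangle$. It equals the regret of the round plus the gap $1-\max_{a\in\mathcal A_t}\langle x_{u_t},x_a\rangle$. Let $\gamma$ be the average expected gap. It does not depend on the policy, and it tends to zero as the candidate sets grow. The expected cumulative regret $R(T)$ satisfies $\mathbb E\sum_t\Delta_t=R(T)+\gamma T$.

**The network of a policy.** Put $c_{ua}=2\,\mathbb E\sum_t\Delta_t\mathbf 1\{(u_t,a_t)=(u,a)\}$, and let $c_i$ be the expected number of delivered tags involving $i$. The effective resistance $\mathcal R$ is defined by

$$\frac1{\mathcal R}=\min_\phi\ \mathcal C(\phi),\qquad \mathcal C(\phi)=\sum_{u,a}c_{ua}(\phi_u-\phi_a)^2+\sum_i c_i\phi_i^2, \tag{2}$$

where $\phi=1$ on $\mathcal S$ and $\phi=0$ on the anchors.

**Cohort networks.** Our upper bounds concern the following schedules. There are $N$ cohorts, each consisting of $n$ users or of $n$ items, and some cohorts are anchored. A *session* $e$ joins a user cohort to an item cohort and lasts $\tau_e$ sweeps. In a sweep, every user of the cohort arrives once, with the item cohort as candidate set.

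Sessions run consecutively, and each involves a cohort that is anchored or has appeared before. The graph of sessions is otherwise arbitrary. Within session $e$ we have $p_t=p_e$. The target $\mathcal S$ is an unanchored cohort $o$, whose first session has $\tau_o$ sweeps.

Given a regret rate $\rho$, give session $e$ the conductance $c_e=2\rho n\tau_e$. Ground the anchored cohorts, and join each user cohort $v$ to the ground with conductance $c_v=\sum_{e\ni v}p_en\tau_e$. Table 1 lists the resulting quantities. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Table 1.** Notation for cohort networks

| Notation | Description |
|---|---|
| $f$ | Unit electric current between the ground and $o$ |
| $\mathcal R_\rho$ | Effective resistance, $\sum_e f_e^2/c_e+\sum_v f_v^2/c_v$ |
| $\mathcal L_\rho$ | Mean path length of the current, $\sum_e\lvert f_e\rvert/c_e$ over sessions |
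| $\tau_{\min}$ | Number of sweeps in the shortest session |
| $\mathcal E^*(\rho)$ | Infimum of $\mathcal E$ over policies with expected regret at most $\rho n\tau_e$ in every session $e$ |

### 3.2. The Relay Policy

The policy gives each cohort its own coordinates $w_i\in\mathbb R^k$ and estimates the changes of coordinates between cohorts. Anchored cohorts use $w_i=x_i$. For a cohort $v$ with coordinates, define

$$G_v=\frac kn\sum_{i\in v}w_iw_i^\top,\qquad \bar w_i=G_v^{-1}w_i,\qquad A_v=\frac kn\sum_{i\in v}\bar w_ix_i^\top .$$

The matrix $A_v$ is used only in the analysis. If any step below is undefined, the policy continues arbitrarily.

#### 3.2.1. Phase 1: Online Learning

In session $e$, let $b$ be an endpoint that already has coordinates, and let $v$ be the other endpoint. Put $q_e=\lfloor\rho\tau_e/16\rfloor$ and $\epsilon_e=C_0k\sqrt{\log T/q_e}$, for a large absolute constant $C_0$.

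1. *Matching sweeps.* For $q_e$ sweeps, recommend according to independent uniform perfect matchings. For $i\in v$, compute $\psi_i=(k/q_e)\sum_t y_t\bar w_{j_t}$. The sum is over the rounds involving $i$, and $j_t\in b$ is its partner.
2. *Coordinates.* If $v$ has none yet, choose a symmetric matrix $0\preceq H\preceq2I$ with $\big|\|H\psi_i\|-1\big|\le2\epsilon_e$ for all $i\in v$. Set $w_i=H\psi_i$ and $\epsilon_v=20\epsilon_e$. Anchored cohorts have $\epsilon_v=0$.
3. *Measuring sweeps.* For $q_e$ more sweeps, recommend independent uniform items and compute $\hat K_e=\frac{k^2}{nq_e}\sum_t y_t\bar w_{a_t}\bar w_{u_t}^\top$. Replace $\hat K_e$ by $I$ if it has a singular value outside $[1/2,2]$.

#### 3.2.2. Phase 2: Online Recommendation

Represent members of $b$ by $w_i$ and members of $v$ by $\psi_i$. In the remaining rounds, recommend the item nearest to the arriving user.

**Lemma 1.** ***(Local Coordinates)*** *Let $0<r\le1$ and $n\ge(C/r)^d\log T$. Run steps 1 and 2 with any $q_e\ge Cd^3r^{-1}\log T$. Then $\gamma\le r$. Moreover, the following hold on an event of probability at least $1-T^{-2}$ that is determined by the vectors and the matching sweeps.*

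*(i) Each cohort $v$ has an orthogonal $O_v$ with $\|w_i-O_vx_i\|\le\epsilon_v$ for all $i\in v$. Also, $\frac12I\preceq G_v\preceq2I$, $\|\bar w_i\|\le3$ and $\|A_v-O_v\|_F\le\sqrt{2k}\,\epsilon_v\le1/50$.*

*(ii) Every round of Phase 2 has shortfall at most $r/2$.*

*(iii) $\|O_v-I\|\le CN\sqrt k\max_e\epsilon_e$ for every $v$.*

#### 3.2.3. Phase 3: Online Explanation

Put $B_v=A_v^\top$ for a user cohort and $B_v=A_v^{-1}$ for an item cohort. In both cases $B_v\approx O_v^\top$, so the aim is to estimate $\Pi B_o$. An anchored cohort has $B_v=I$, and we set $\hat\Theta_v=\Pi$. For any other user cohort with $c_v>0$, set

$$\hat\Theta_v=\frac{k^2}{c_v}\sum_t z_t\,s_t^u\,\bar w_{u_t}^\top,$$

where the sum is over its delivered tags.

Let $\nu_e=k^3/(nq_e)$ and $\lambda=\sum_e|f_e|\nu_e$. If $\lambda>1/2$, output zero. Otherwise, decompose $f$ into a distribution on paths from the ground to $o$, and let $\mu$ be this distribution conditioned on $\sum_{e\in\pi}\nu_e\le1$.

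Each path $\pi$ starts at an anchored or tagged cohort $v(\pi)$. Let $\hat K_\pi$ be the product along $\pi$, from left to right, of $\hat K_e$ for steps from items to users and $\hat K_e^{-1}$ for steps from users to items. The output, projected onto the unit ball, is

$$\hat m_i=\hat\Theta w_i,\qquad \hat\Theta=\sum_\pi\mu(\pi)\,\hat\Theta_{v(\pi)}\hat K_\pi. \tag{3}$$

### 3.3. Error Analysis

**Theorem 1.** ***(Resistance Lower Bound)*** *Let $\Gamma_d=d\,(d+(d-1)/\sqrt2)^2$. For every schedule, every policy and every target set $\mathcal S$,*

$$\mathcal E\ \ge\ \frac{|\mathcal S|}{|\mathcal S|+2d-1}\left(1+\frac1{\sqrt{\Gamma_d\mathcal R}}\right)^{-2}. \tag{4}$$

*In particular, $\mathcal E\ge\frac18\min\{1,d^3\mathcal R\}$ when $|\mathcal S|\ge2d$.*

**Theorem 2.** ***(Bounds on Every Cohort Network)*** *There is an absolute constant $C$ with the following property. Suppose that $0<\rho\le1$, that $p_e\le\rho$ for all $e$, that $n\ge(C/\rho)^d\log T$, and that $\tau_{\min}\ge Cd^3\rho^{-2}\log T$. Then*

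$$\frac1{24}\min\{1,d^3\mathcal R_\rho\}\ \le\ \mathcal E^*(\rho)\ \le\ C\left[d^3\mathcal R_\rho+(d^3\mathcal L_\rho)^2+\frac{d^2\log T}{\rho\tau_o}\right]. \tag{5}$$

*The relay policy attains the upper bound with expected shortfall at most $\rho n\tau_e$ in every session.*

When all sessions are lengthened by the same factor, the path-length term decreases quadratically while $\mathcal R_\rho$ decreases linearly. The last term is the cold-start error of locating each target within its own cohort.

**Theorem 3.** ***(Exact Constant)*** *Fix $d$ and $\varepsilon\in(0,1)$. For every sufficiently small $\rho>0$ there is $K=K(d,\varepsilon,\rho)$ with the following property. Every cohort network without tags that satisfies*

$$n\ge K\log T,\qquad \tau_{\min}\sqrt{\mathcal R_\rho}\ge KN^3\log T,\qquad \tau_o\mathcal R_\rho\ge K\log T \tag{6}$$

*has $(1-\varepsilon)\Gamma_d\mathcal R_\rho\le\mathcal E^*(\rho)\le(1+\varepsilon)\Gamma_d\mathcal R_\rho$.*

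The conditions in (6) ask for large cohorts, long sessions and negligible cold-start error, respectively.

### 3.4. Discussions

The policy behind Theorem 3 spends almost all its regret on recommendations that are slightly wrong in prescribed directions. A rotation between two shared coordinates damages both of them, whereas a rotation between a shared and a personal coordinate damages only one shared coordinate. The optimal design gives each rotation of the first kind $\sqrt2$ times as much regret, which accounts for the form of $\Gamma_d$.

Theorem 1 is an average-case bound, so it also constrains worst-case guarantees over bounded vectors. It need not describe a population whose known distribution breaks rotation symmetry.

Shortfall is close to regret only for large candidate sets, and our upper bounds use sets of size exponential in $d$. For small sets, Theorem 1 remains valid, but the gap contributes to the conductance.

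## 4. Case Studies

### 4.1. A Cumulative Regret Budget

Consider the graph that joins $u_t$ to every item of $\mathcal A_t$, for all $t$.

**Corollary 1.** ***(Error versus Regret)*** *Suppose there are no tags, and every target is at distance at least $J$ from every anchor. Then (4) holds with $\mathcal R$ replaced by $J^2/(2R(T)+2\gamma T)$.*

*Proof.* Use $\phi_i=(1-\mathrm{dist}(i,\mathcal S)/J)_+$ in (2). ∎

Thus, when $\mathcal E\to0$, $|\mathcal S|\to\infty$ and $\gamma T=o(R(T))$,

$$\mathcal E\cdot R(T)\ \ge\ (1-o(1))\,\Gamma_dJ^2/2 .$$

The constant is exact. A path of $J$ sessions of $\tau$ sweeps each, anchored at one end with the target at the other, has $\mathcal R_\rho=J^2/(2\rho T)$. It satisfies (6) for $J=\lceil\tau^{1/10}\rceil$, $n=\lceil\log^2\tau\rceil$ and large $\tau$.

### 4.2. Sparse and Delayed Tags

**Corollary 2.** ***(Bounded Lifetimes)*** *Suppose that each user and item appears only within a window of $L$ rounds, and that any $L$ consecutive rounds have expected shortfall at most $\rho L$. Let each round yield a tag with probability $p>0$, delivered after $D\ge3L$ rounds, and put $W=\max\{D,L\sqrt{\rho/p}\}$. Suppose there are at least $2d$ targets, all appearing in the last $L$ rounds, and no anchor appears in the last $W+2L$ rounds. Then*

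$$\mathcal E\ \ge\ \frac18\min\left\{1,\ \frac{d^3}{30}\max\left(\frac{D}{\rho L^2},\ \frac1{L\sqrt{\rho p}}\right)\right\}.$$

*Proof.* Let $W'=\max\{D-2L,L\sqrt{\rho/p}\}$, so that $W'\ge\max\{L,W/3\}$. Let $t_0=T-2L-W'$, and let $b_i$ be the first round in which $i$ appears. Put $\phi_i=\min\{1,(b_i-t_0)_+/W'\}$. This equals $1$ on the targets and $0$ on the anchors.

Only rounds after $t_0$ contribute to (2). Their total expected shortfall is at most $4\rho W'$, and each has $|\phi_{u_t}-\phi_{a_t}|\le L/W'$. Clicks therefore contribute at most $8\rho L^2/W'$.

If $W'=D-2L$, no tag from these rounds has been delivered. Otherwise tags contribute at most $2pW'=2\rho L^2/W'$. Hence $\mathcal R\ge W/(30\rho L^2)$, and Theorem 1 applies. ∎

Small error therefore requires both $D\ll\rho L^2/d^3$ and $p\gg d^6/(\rho L^2)$. Both requirements become stricter as the recommendations improve.

Under the conditions of Theorem 2, this is tight up to a constant factor and the cold-start term. Take a path of sessions of $L/2$ rounds, anchored at its start, with the target at its end and $D$ a multiple of $L$. Spreading a unit flow evenly over the latest $\lceil\sqrt{\rho/p}\rceil$ user cohorts whose tags have all been delivered gives $\mathcal R_\rho\le CW/(\rho L^2)$. The voltage is monotone along the path, so $\mathcal L_\rho\le\mathcal R_\rho$. Now apply (5), or output zero if $d^3\mathcal R_\rho>1$.

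## 5. Conclusion and Future Work

In the spherical O³ERS model, an effective resistance limits what clicks can do for explanations. Its conductances are paid for in lost reward, and $\Gamma_d$ is the best possible constant in this limit.

Three questions remain open. The first is the correct rate when the path-length term dominates (5). The second is the exact constant in the presence of tags. The third is whether the upper bounds survive without anchors or with an unknown tag dictionary.

## A. Proof of Lemma 1 (Local Coordinates)

We use two standard facts.

**(F1)** Consider $m$ independent vectors $(\alpha_l+\eta_l)b_l$ in a Euclidean space, with $|\alpha_l|\le1$ and $\|b_l\|\le b$. Each $\eta_l$ is zero or a standard Gaussian independent of $(\alpha_l,b_l)$. With probability at least $1-T^{-5}$, their average is within $Cb\sqrt{\log T/m}$ of its mean. This follows from bounded differences for the first part and Gaussian concentration for the second [13].

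**(F2)** The sphere has a $\delta$-net of size at most $(1+2/\delta)^k$. The norm of a symmetric matrix $M$ is at most twice the maximum of $|x^\top Mx|$ over a $1/4$-net [14].

**The population.** Take a $\sqrt r/8$-net of size at most $M_0=(17/\sqrt r)^k$. Each cap of this radius has measure at least $1/M_0$. Hence a cohort fails to be a $\sqrt r/4$-net with probability at most $M_0e^{-n/M_0}\le T^{-5}$. This gives $\gamma\le r/32+2T^{-5}\le r$.

By (F1), a cohort also satisfies $\|\frac kn\sum_ix_ix_i^\top-I\|\le1/4$, except with probability $T^{-5}$. Assume both properties for all cohorts. For large $C$, the hypothesis on $q_e$ gives $20\sqrt k\,\epsilon_e\le\sqrt r/100$.

**Part (i).** Suppose $\|w_i-O_vx_i\|\le\epsilon_v$ for all $i\in v$. The matrices with columns $\sqrt{k/n}\,w_i$ and $\sqrt{k/n}\,O_vx_i$ differ by at most $1/100$ in Frobenius norm. This proves the claims about $G_v$ and $\bar w_i$. Moreover,

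$$\frac kn\sum_i\bar w_i\bar w_i^\top=G_v^{-1}\preceq2I,\qquad A_v-O_v=\frac kn\sum_i\bar w_i(x_i-O_v^\top w_i)^\top, \tag{7}$$

so $\|A_v-O_v\|_F\le\sqrt{2k}\,\epsilon_v$.

We construct $O_v$ by induction over sessions, starting with $O_v=I$ for anchored cohorts. Each $i\in v$ has independent uniform partners, so the conditional mean of $\psi_i$ is $A_bx_i$. By (F1), $\|\psi_i-A_bx_i\|\le\epsilon_e$ except with probability $T^{-5}$. There are at most $T$ such vectors in total, so all the failure probabilities sum to at most $T^{-2}$.

On the remaining event, $H=(A_bA_b^\top)^{-1/2}$ is feasible in step 2. Any feasible $H$ satisfies $\big|\|HA_bx_i\|-1\big|\le4\epsilon_e$ for all $i\in v$. By (F2), $\|(HA_b)^\top HA_b-I\|\le18\epsilon_e$. The orthogonal polar factor $O_v$ of $HA_b$ thus satisfies $\|HA_b-O_v\|\le18\epsilon_e$, and therefore $\|H\psi_i-O_vx_i\|\le20\epsilon_e$.

**Part (ii).** Every representative used in Phase 2 is within $\sqrt r/50$ of $O_bx_i$. The chosen item is therefore at true distance at most $\sqrt r/4+4\sqrt r/50\le\sqrt r$ from the user. The shortfall is half the squared distance.

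**Part (iii).** We have $\|HO_b-O_v\|\le C\sqrt k\max_e\epsilon_e$, so the singular values of $H$ are this close to $1$. Since $H\succeq0$, the same bound holds for $\|H-I\|$. Hence $\|O_v-O_b\|\le C\sqrt k\max_e\epsilon_e$. Sum over the at most $N$ steps back to an anchored cohort. ∎

## B. Proof of Theorem 1 (Resistance Lower Bound)

Write $n=|\mathcal S|$ and let $\phi$ attain the minimum in (2). Projecting onto the unit ball, we may assume $\|\hat m_i\|\le1$.

**Step 1: Integration by parts.** For a skew-symmetric matrix $E$, consider the transformation $x_i\mapsto e^{\theta\phi_iE}x_i$. It preserves the prior and fixes the anchors. Let $\partial_E$ denote the derivative at $\theta=0$, with all observations held fixed.

Condition on the anchors, the policy's random seed, and the identities and delivery times of the tags. The actions and estimates are then functions of the observations. The likelihood is the product of the Gaussian densities in (1).

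Let $F$ be a bounded function of the vectors and observations, with bounded derivative along the transformation. Transform the vectors in both $F$ and the likelihood. By invariance of the prior, the integral of their product does not depend on $\theta$. The Gaussian means are bounded, so we may differentiate under the integral:

$$\mathbb E\,\partial_EF=-\mathbb E[FZ_E], \tag{8}$$

where

$$Z_E=\sum_t\eta_t(\phi_{a_t}-\phi_{u_t})\langle x_{u_t},Ex_{a_t}\rangle+\sum_{t\ \mathrm{delivered}}\eta_t'\big(\phi_{u_t}\langle s_t^u,\Pi Ex_{u_t}\rangle+\phi_{a_t}\langle s_t^a,\Pi Ex_{a_t}\rangle\big).$$

Each noise is independent of its coefficient and of all earlier terms. Hence $\mathbb EZ_E^2$ is the expected sum of the squared coefficients.

**Step 2: Information is at most conductance.** Let $E_{ij}=e_ie_j^\top-e_je_i^\top$. Lagrange's identity gives

$$\sum_{i<j}\langle x,E_{ij}x'\rangle^2=\|x\|^2\|x'\|^2-\langle x,x'\rangle^2 .$$

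For a click, the right side is $1-(1-\Delta_t)^2\le2\Delta_t$. For a tag, the triangle inequality bounds the sum over $i<j$ of its squared coefficients by

$$\big(|\phi_{u_t}|\|s_t^u\|+|\phi_{a_t}|\|s_t^a\|\big)^2\le\phi_{u_t}^2+\phi_{a_t}^2 .$$

Consequently,

$$\sum_{i<j}\mathbb EZ_{E_{ij}}^2\le\mathcal C(\phi)=1/\mathcal R. \tag{9}$$

**Step 3: Test functions.** Let $X$ be the $k\times n$ matrix of target vectors, and let $\hat M$ be the $d\times n$ matrix of estimates. Write the compact singular value decomposition as $X=U\Sigma V^\top$, and define

$$Y=UV^\top,\qquad Q=XY^\top=(XX^\top)^{1/2},\qquad B=(\hat M-\Pi X)Y^\top .$$

Since $\|Y\|\le1$, we have $b^2:=\mathbb E\|B\|_F^2\le n\mathcal E/2$.

Because $\phi=1$ on $\mathcal S$, the transformation multiplies both $X$ and $Y$ on the left by $e^{\theta E}$. Thus $\partial_EB=-\Pi EQ-BE$. For $i\le d$ and $j>i$, define $F_{ij}$ and compute its derivative as follows:

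$$\begin{aligned}
F_{ij}&=B_{ij}, & -\partial_{E_{ij}}F_{ij}&=Q_{jj}+B_{ii} &&(j>d),\\
F_{ij}&=\frac{B_{ij}-B_{ji}}{\sqrt2}, & -\partial_{E_{ij}}F_{ij}&=\frac{Q_{ii}+Q_{jj}+B_{ii}+B_{jj}}{\sqrt2} &&(j\le d).
\end{aligned}$$

Note that $\sum F_{ij}^2\le\|B\|_F^2$ and $\mathbb E\sum_{i\le d}B_{ii}\ge-\sqrt d\,b$. Rotation invariance gives $\mathbb EQ=\kappa I$ for some $\kappa>0$.

Put $\beta=d+(d-1)/\sqrt2$, so that $\Gamma_d=d\beta^2$. Sum (8) over these pairs $(i,j)$, and apply Cauchy–Schwarz and (9):

$$\beta(d\kappa-\sqrt d\,b)\le\beta\Big(d\kappa+\mathbb E\sum_{i\le d}B_{ii}\Big)=\sum\mathbb E[F_{ij}Z_{E_{ij}}]\le\frac b{\sqrt{\mathcal R}} .$$

Rearranging gives

$$\mathcal E\ge\frac{2b^2}n\ge\frac{k\kappa^2}{n}\big(1+(\Gamma_d\mathcal R)^{-1/2}\big)^{-2}.$$

**Step 4: A bound on $\kappa$.** Let $\Lambda$ be a uniformly chosen eigenvalue of $XX^\top$. Then $\kappa=\mathbb E\Lambda^{1/2}$ and $\mathbb E\Lambda=n/k$. Since $\mathbb E\langle x_i,x_j\rangle^2=1/k$ for $i\ne j$, we also have $\mathbb E\Lambda^2=n(n+k-1)/k^2$.

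Hölder's inequality gives $\kappa^2\ge(\mathbb E\Lambda)^3/\mathbb E\Lambda^2$. Hence $k\kappa^2/n\ge n/(n+k-1)$, which proves (4). The last claim follows from $\Gamma_d\ge d^3$. ∎

## C. Proof of Theorem 2 (Bounds on Every Cohort Network)

**Lower bound.** Restrict (2) to functions that are constant on cohorts. Lemma 1 gives $\gamma\le\rho$, so the clicks of session $e$ contribute at most $2c_e(\phi_u-\phi_a)^2$. Its tags contribute

$$p_en\tau_e(\phi_u^2+\phi_a^2)\le3p_en\tau_e\phi_u^2+c_e(\phi_u-\phi_a)^2,$$

where we used $p_e\le\rho$. By Dirichlet's principle [15], $\mathcal R\ge\mathcal R_\rho/3$. Apply Theorem 1.

**Shortfall.** Use Lemma 1 with $r=\rho$. Averaged over a session, Phase 1 costs at most $\rho/4$ per round and Phase 2 costs at most $\rho/2$. The failure event costs at most $2T^{-2}\le\rho/4$.

From now on, condition on the vectors and all matching sweeps, and assume the event of Lemma 1. The matrices $\hat K_e$ are then independent. Also, $B_v$ and $B_v^{-1}$ have norm at most $1.1$.

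**One session.** Before replacement, $\hat K_e=K_e+Z$, where $K_e=B_{\rm item}^{-1}B_{\rm user}$ and $\mathbb EZ=0$. Independence of the rounds, $\mathbb Ey_t^2\le2$ and (7) give

$$\mathbb EZZ^\top\preceq36\nu_eI,\qquad \mathbb EZ^\top Z\preceq36\nu_eI. \tag{10}$$

By (F1), $\|Z\|\le Ck^2\sqrt{\log T/(nq_e)}\le1/8$ except with probability $T^{-5}$. When $\|Z\|\le1/8$, no replacement occurs, and

$$\hat K_e^{-1}-K_e^{-1}=-K_e^{-1}Z\hat K_e^{-1}=-K_e^{-1}ZK_e^{-1}+K_e^{-1}Z\hat K_e^{-1}ZK_e^{-1}.$$

If the current crosses $e$ from $v$ to $v'$, define $I+\Xi_e=B_v\hat K_e^{\pm1}B_{v'}^{-1}$, with the exponent used in (3). Then

$$\|\mathbb E\Xi_e\|\le C\nu_e,\qquad \|\mathbb E\Xi_e\Xi_e^\top\|\le C\nu_e. \tag{11}$$

Indeed, the second bound follows from (10). For the first, the term linear in $Z$ is centered. The quadratic term is bounded using (10) and $|\alpha^\top Z\hat K_e^{-1}Z\alpha'|\le2\|Z^\top\alpha\|\|Z\alpha'\|$. Since $\Xi_e$ is always bounded, the exceptional event contributes at most $C(T^{-5}+\sqrt{\nu_eT^{-5}})$. This is at most $C\nu_e$, because $\nu_e\ge1/T$.

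**Products along paths.** The electric current is acyclic. It therefore decomposes into simple paths that use session $e$ with probability $|f_e|$ and the ground edge of $v$ with probability $|f_v|$ [15].

Note that $\nu_e\le Cd^3/c_e$, so $\lambda\le Cd^3\mathcal L_\rho$. If $\lambda>1/2$, the output zero satisfies (5). Otherwise, by Markov's inequality, the conditioning that defines $\mu$ at most doubles each path probability.

Let $P_\pi=\prod_{e\in\pi}(I+\Xi_e)$ and $\bar P=\sum_\pi\mu(\pi)P_\pi$. For a fixed matrix $M$, (11) implies

$$\mathbb E\|M(I+\Xi_e)\|_F^2\le(1+C\nu_e)\|M\|_F^2,\qquad \mathbb E\|M\Xi_e\|_F^2\le C\nu_e\|M\|_F^2. \tag{12}$$

Every retained path has $\sum_{e\in\pi}\nu_e\le1$. Hence $\mathbb E\|P_\pi\|_F^2\le Ck$ and $\|\mathbb EP_\pi-I\|\le C\sum_{e\in\pi}\nu_e$. In particular, $\|\mathbb E\bar P-I\|_F^2\le Ck\lambda^2$.

Now resample one $\Xi_e$. By (12), applied factor by factor, the product along any retained path through $e$ changes by at most $Ck\nu_e$ in mean squared Frobenius norm. By Minkowski's inequality, $\bar P$ changes by at most $Ckf_e^2\nu_e$ in the same sense. The Efron–Stein inequality [13] bounds the variance by half the sum of these changes, so

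$$\mathbb E\|\bar P-I\|_F^2\le Ck\Big(\sum_ef_e^2\nu_e+\lambda^2\Big). \tag{13}$$

**Tags.** Let $M_v=\sum_{\pi:v(\pi)=v}\mu(\pi)\hat K_\pi$ and $Z_v=\hat\Theta_v-\Pi B_v$. The products telescope, giving

$$\hat\Theta-\Pi B_o=\Pi(\bar P-I)B_o+\sum_vZ_vM_v .$$

For anchored cohorts, $Z_v=0$. For the other starting cohorts, $\mathbb E\|M_v\|_F^2\le Ckf_v^2$.

The recommendations do not use tags, so we may condition also on all actions and clicks. Since $\mathbb E[z_ts_t^u]=\Pi x_{u_t}/k$, and each user of $v$ expects $c_v/n$ tags, the $Z_v$ are independent and centered. From $\mathbb Ez_t^2\le2$ and (7), we get $\mathbb EZ_v^\top Z_v\preceq(4k^3/c_v)I$. Therefore

$$\mathbb E\Big\|\sum_vZ_vM_v\Big\|_F^2\le Ck^4\sum_vf_v^2/c_v .$$

Together with (13), this yields $\mathbb E\|\hat\Theta-\Pi B_o\|_F^2\le Ck\,[d^3\mathcal R_\rho+(d^3\mathcal L_\rho)^2]$.

**The targets.** Lemma 1 gives $\|B_o-O_o^\top\|_F\le C\sqrt k\,\epsilon_o$ and $G_o\preceq2I$. Hence

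$$\frac1n\sum_{i\in o}\|\hat\Theta w_i-\Pi x_i\|^2\le\frac Ck\|\hat\Theta-\Pi B_o\|_F^2+C\epsilon_o^2 .$$

Finally, $\epsilon_o^2\le Cd^2\log T/(\rho\tau_o)$. This term also absorbs the contribution $8T^{-2}$ of the failure event. ∎

## D. Proof of Theorem 3 (Exact Constant)

We choose a small angle $\delta$ depending on $(d,\varepsilon)$, then $\rho$, and then $K$. Constants in $O(\delta)$ depend only on $d$. Constants in $\lesssim$ may depend on $(d,\delta,\rho)$. The notation $o(1)$ refers to $K\to\infty$, uniformly over networks satisfying (6).

**Step 1: Preliminaries and the lower bound.** A path to an anchored cohort, together with (6), gives

$$\mathcal R_\rho\le\frac{N}{2\rho n\tau_{\min}}\le\frac{\sqrt{\mathcal R_\rho}}{2\rho K}.$$

Thus $\mathcal R_\rho=o(1)$, and $\tau_{\min}\ge K\log T$ for large $K$. Lemma 1 applies with $r=\delta\rho$ and $q_e=\lfloor\delta\rho\tau_e\rfloor$.

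In particular, $\gamma\le\delta\rho$, so every admissible policy has $\mathcal R\ge\mathcal R_\rho/(1+\delta)$. Theorem 1 now gives the lower bound.

For the upper bound, run steps 1 and 2 of Phase 1 with this $q_e$. Replace step 3 by the measurements below, and use Phase 2 in all other rounds. Lemma 1 bounds every $\|O_v-I\|$ and $\|w_i-x_i\|$ by a deterministic $\xi\lesssim N\sqrt{\log T/\tau_{\min}}$. By (6),

$$N\xi^2=o(\sqrt{\mathcal R_\rho}),\qquad \epsilon_o=o(\sqrt{\mathcal R_\rho}). \tag{14}$$

**Step 2: Averaged users and items.** Consider ordered pairs $(i,j)$ with $i\le d$, $j\le k$ and $j\ne i$. The *templates* are the unit vectors $e_j$ and $\zeta_{ij}^\pm=e_j\cos\delta\pm e_i\sin\delta$. For a cohort $v$ and a template $\zeta$, define

$$S_\zeta=\{l\in v:\|w_l-\zeta\|\le\delta^3\},\qquad \alpha_\zeta(l)=w_l^\top\Big(\sum_{l'\in S_\zeta}w_{l'}w_{l'}^\top\Big)^{-1}\zeta\quad(l\in S_\zeta).$$

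These weights satisfy $\sum_l\alpha_\zeta(l)w_l=\zeta$ exactly.

Apply (F1) to the cap of radius $\delta^3$ around each template, and to the shell of width $\xi$ around its boundary. Except on a further event of probability $T^{-2}$, both $|S_\zeta|/n$ and $n^{-1}\sum_{S_\zeta}w_lw_l^\top$ are within $o(1)$ of their values under the uniform distribution, for all cohorts and templates. Likewise, $G_o=I+o(1)$.

The uniform distribution on the cap has an invertible second-moment matrix. By symmetry, $\zeta$ is an eigenvector of it, with eigenvalue in $[1-\delta^6,1]$. Hence, for large $K$,

$$|S_\zeta|\ge c(d,\delta)\,n,\qquad \alpha_\zeta(l)=\frac{1+O(\delta)}{|S_\zeta|}>0. \tag{15}$$

Condition on the vectors and matching sweeps, assume these events, and put $X_\zeta=\sum_l\alpha_\zeta(l)x_l$. For a user cohort, let $U_j=X_{e_j}$. For an item cohort, let $V_{ij}=(X_{\zeta_{ij}^+}-X_{\zeta_{ij}^-})/(2\sin\delta)$. Then $\|U_j-e_j\|\lesssim\xi$ and $\|V_{ij}-e_i\|\lesssim\xi$.

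Define $\theta_v^{ij}=\langle U_j,e_i\rangle$ for user cohorts and $\theta_v^{ij}=-\langle V_{ij},e_j\rangle$ for item cohorts. These numbers vanish on anchored cohorts. Since $e_i\perp e_j$, every session satisfies

$$\big|\langle U_j,V_{ij}\rangle-(\theta_{\rm user}^{ij}-\theta_{\rm item}^{ij})\big|=\big|\langle U_j-e_j,V_{ij}-e_i\rangle\big|\lesssim\xi^2. \tag{16}$$

**Step 3: Measurements.** With $\beta=d+(d-1)/\sqrt2$, set

$$\omega_{ij}=\frac1{d\beta}\quad(j>d),\qquad \omega_{ij}=\frac1{\sqrt2\,d\beta}\quad(j\le d).$$

These weights sum to $1$. In session $e$, let $M_{ij}=(1-C_1\delta)\omega_{ij}c_e/\delta^2$, where $C_1=C_1(d)$ is large.

For each pair $(i,j)$ and each sign, every user in $S_{e_j}$ spends $\lfloor M_{ij}/(2|S_{e_j}|)\rfloor$ rounds on independent items, drawn proportionally to $\alpha_{\zeta_{ij}^\pm}$. By (15), this takes at most $\tau_e/2$ rounds per user once $\rho$ is small enough.

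Each such round has shortfall at most $(1+O(\delta))\delta^2/2$. For large $C_1$, the measurements therefore cost at most $(1-4\delta)\rho n\tau_e$. The matching sweeps cost at most $2\delta\rho n\tau_e$. Phase 2 and the failure events each cost at most $\delta\rho n\tau_e$. The regret budget is met.

For each sign, sum the users' mean clicks with weights $\alpha_{e_j}$, and multiply by the total mass of $\alpha_{\zeta_{ij}^\pm}$. This estimates $\langle U_j,X_{\zeta_{ij}^\pm}\rangle$ without bias. Each click has variance $1+O(\delta)$, so by (15) the estimate has variance $(1+O(\delta))\,2/M_{ij}$.

Let $Y_e^{ij}$ be the difference of the two estimates, divided by $2\sin\delta$. These variables are independent across $e$ and $(i,j)$, and

$$\mathbb EY_e^{ij}=\langle U_j,V_{ij}\rangle,\qquad \operatorname{Var}Y_e^{ij}=\frac{1+O(\delta)}{\omega_{ij}c_e}.$$

**Step 4: Estimation.** Let the unit current flow from $o$ to the ground, and count $f_e$ as positive from users to items. Flow conservation gives $\sum_ef_e(\theta_{\rm user}^{ij}-\theta_{\rm item}^{ij})=\theta_o^{ij}$. The decomposition into simple paths gives $\sum_e|f_e|\le N$.

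Put $\hat\theta^{ij}=\sum_ef_eY_e^{ij}$. By (14) and (16), it estimates $\theta_o^{ij}$ with bias $o(\sqrt{\mathcal R_\rho})$ and variance $(1+O(\delta))\mathcal R_\rho/\omega_{ij}$.

Let $\Omega=O_o^\top-I$. Orthogonality gives $\|\Omega+\Omega^\top\|\le\xi^2$. Since $\|x_l-(I+\Omega)w_l\|\le\epsilon_o$ on $o$, we have $|\theta_o^{ij}-\Omega_{ij}|\lesssim\epsilon_o+\xi^2$ for either type of target cohort.

Define the $d\times k$ matrix $\hat\Omega$ by

$$\hat\Omega_{ii}=0,\qquad \hat\Omega_{ij}=\hat\theta^{ij}\quad(j>d),\qquad \hat\Omega_{ij}=\tfrac12(\hat\theta^{ij}-\hat\theta^{ji})\quad(j\le d,\ j\ne i).$$

By (14), every entry estimates the corresponding entry of $\Pi\Omega$ with bias $o(\sqrt{\mathcal R_\rho})$. Summing the variances gives

$$\mathbb E\|\hat\Omega-\Pi\Omega\|_F^2\le(1+O(\delta))\,\mathcal R_\rho\left[d^2\cdot d\beta+\frac{d(d-1)}2\cdot\sqrt2\,d\beta\right]=(1+O(\delta))\,d\,\Gamma_d\mathcal R_\rho .$$

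Output the projection of $(\Pi+\hat\Omega)w_l$ onto the unit ball. Its distance from $\Pi x_l$ is at most $\|(\hat\Omega-\Pi\Omega)w_l\|+\epsilon_o$. Since $G_o=I+o(1)$ and $2/k=1/d$, we obtain $\mathcal E\le(1+O(\delta))\Gamma_d\mathcal R_\rho$.

The failure events add at most $16T^{-2}$, which is $o(\mathcal R_\rho)$ by (6). Taking $\delta$ small enough completes the proof. ∎
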